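# The Exact Minimax Risk of Recovering Missing Value Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pashmchi, Benoit and Kanagawa (2025) bounded the error of kNNSampler, a nearest-neighbour hot deck, when the conditional distribution of a missing response is Lipschitz in the maximum mean discrepancy. We determine the smallest mean squared error that any imputation method can attain in this model, up to a factor $1+o(1)$. The result holds for Gaussian, Laplace and Matérn kernels on a Euclidean response space, on every compact doubling covariate space, and for every covariate distribution of the missing units. For covariates in a $d$-dimensional normed space we obtain the constant in closed form. For uniform Euclidean covariates we also find the exact risks of kNNSampler and of the best covariate-based hot deck. When $d=1$, a hot deck is optimal, and kNNSampler needs $3/2$ times as many observations. When $d\ge2$, no such hot deck is optimal. As $d$ grows, both risks exceed the minimum by the same factor, asymptotically $c_*d$ for an explicit $c_*$.

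## 1 Introduction

Imputed values should reproduce the variability of the values they replace. A hot deck pursues this aim by copying the response of a randomly chosen donor, a fully observed unit that resembles the incomplete one (Andridge and Little, 2010).

kNNSampler (Pashmchi et al., 2025) draws the donor uniformly from the $k$ nearest neighbours. Its authors measure the error of the resulting conditional distribution by the maximum mean discrepancy (MMD; Gretton et al., 2012). Under a Lipschitz condition, with $n$ observations and covariates of intrinsic dimension $d$, they bound the squared error by $O(n^{-2/(d+2)}\ln n)$, uniformly in the covariate and with high probability.

The exponent is known to be optimal. Kpotufe (2011) proved a matching lower bound for real responses on regular doubling spaces, and Pic et al. (2023) did so for conditional distribution functions on a cube. Optimal rates for conditional mean embeddings under source conditions are due to Li et al. (2022). These results leave a constant factor undetermined, so they do not say how much a better imputer could gain. A factor $c$ in squared error is worth a factor $c^{(d+2)/2}$ in sample size.

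Exact constants under squared loss are mainly known for ellipsoids, following Pinsker (1980); Efromovich (2007) treats conditional densities. A Lipschitz class is instead an intersection of infinitely many quadratic constraints. For finite intersections in Gaussian noise, Juditsky and Nemirovski (2018) show that a semidefinite program gives the minimax risk up to a logarithmic factor. Linear estimators generally miss the exact constant, even for the value of a real regression function at one point (Sacks and Strawderman, 1982; Donoho and Liu, 1991).

We show that the problem becomes exactly solvable when the target is a whole conditional distribution. Our contributions are the following.

- On any compact doubling space, the minimax risk is asymptotic to the largest posterior variance of a Gaussian process with Lipschitz features (Theorem 1). Signed donor weights attain it. The statement is uniform over the covariate distribution of the missing units, so it covers pointwise risk, integrated risk and covariate shift.
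- In a normed space, we evaluate this risk in closed form. It depends on the distance function only through the smallest ellipsoid containing the unit ball (Theorem 2).
- We obtain the exact risks of kNNSampler and of the best covariate-based hot deck, and hence the exact room for improvement over each (Theorem 3).

The lower bound starts from Pinsker's idea of a nearly Gaussian prior, and the duality behind the upper bound parallels that of Juditsky and Nemirovski. The new step turns an arbitrary Hilbert-valued Lipschitz map into a prior on conditional probability distributions, with asymptotically no loss in either the Lipschitz constant or the Bayes risk.

Section 2 formulates the problem, Section 3 states the results, and Section 4 evaluates the constants. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Setting

We use the missing-at-random model of Pashmchi et al. (2025). The complete units $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. from $P(y|x)P(x)$ on $\mathcal X\times\mathcal Y$, where $(\mathcal X,d_{\mathcal X})$ is a metric space. An incomplete unit has a covariate drawn from a distribution $Q$ on $\mathcal X$, and an unobserved response drawn from the same $P(y|x)$.

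Let $\ell$ be a kernel on $\mathcal Y$ with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. An *imputer* is any measurable rule that uses the data to produce distributions $\hat P(\cdot|x)$, from which imputations are sampled. Write
$$
\mu(x)=\int\Phi(y)\,dP(y|x),\qquad \hat\mu(x)=\int\Phi(y)\,d\hat P(y|x).
$$
Then $\|\hat\mu(x)-\mu(x)\|_{\mathcal H}$ is the MMD between the two conditional distributions. The *risk* of the imputer is
$$
\sup_{P(y|x)}\ \mathbb E\int\|\hat\mu(x)-\mu(x)\|_{\mathcal H}^2\,dQ(x),
$$
where the supremum is over the conditional distributions satisfying Assumption 1 below. The *minimax risk* $R_n^*$ is the infimum over all imputers. These may depend on $P(x)$, $Q$ and the Lipschitz constant.

### 2.2 Hot Decks

A *covariate-based hot deck* has the form
$$
\hat P(\cdot|x)=\sum_{i=1}^n\alpha_i(x)\delta_{y_i},\qquad \alpha_i(x)\ge0,\qquad\sum_i\alpha_i(x)=1,
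$$
with weights that are arbitrary measurable functions of $x,x_1,\dots,x_n$. Let $R_n^{\rm HD}$ be the infimum of the risk over these methods. kNNSampler gives weight $1/k$ to each of the $k$ nearest neighbours. Let $R_n^{\rm NN}$ be its risk with the best deterministic $k$.

### 2.3 Signed Donor Weights

For a function $w\in L^2(Q\otimes P)$, possibly taking negative values, put
$$
\tilde\mu(x)=\frac1n\sum_{i=1}^n w(x,x_i)\Phi(y_i).\tag{1}
$$
This need not be the embedding of a probability distribution. Such embeddings form a convex set, however, and projecting $\tilde\mu(x)$ onto its closure cannot increase the distance to $\mu(x)$. When $\mathcal H$ is separable, we can then select an arbitrarily close embedding from a fixed countable dense set. Thus $R_n^*$ is at most the risk of (1).

## 3 Theory

### 3.1 Assumptions

**Assumption 1.** For a fixed $\lambda>0$ and all $x,x'\in\mathcal X$,
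$$\|\mu(x)-\mu(x')\|_{\mathcal H}\le\lambda\, d_{\mathcal X}(x,x').$$

This is the smoothness condition of Pashmchi et al. (2025). An exact constant also requires a normalisation of the kernel, and a condition that the response space is rich.

**Assumption 2.** The space $\mathcal H$ is separable, $\Phi$ is measurable, and $\ell(y,y)=1$ for all $y$. For every $M$ and $\delta>0$ there are $M$ points of $\mathcal Y$ such that $|\ell(y,y')|\le\delta$ for any two of them.

Gaussian, Laplace and Matérn kernels on a Euclidean space satisfy this for every bandwidth, since the points can be taken far apart.

**Assumption 3.** The space $\mathcal X$ is compact. There are $C_{\rm dist}\ge1$ and $d>0$ such that closed balls satisfy
$$P(B(x,r))\le C_{\rm dist}\,\epsilon^{-d}P(B(x,\epsilon r))\qquad(x\in\mathcal X,\ r>0,\ 0<\epsilon<1).$$

Pashmchi et al. impose this for small $r$ only. When $\mathcal X$ is the compact support of $P$, the two versions are equivalent after enlarging $C_{\rm dist}$. We do not need their condition on the VC dimension.

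### 3.2 Minimax Risk on Doubling Spaces

Let $\mathcal L$ be the set of $\lambda$-Lipschitz maps from $\mathcal X$ to the sequence space $\ell^2$. Any separable Hilbert space is identified with a subspace of $\ell^2$. For a continuous map $\varphi:\mathcal X\to\ell^2$, put $\Sigma_\varphi=\int\varphi\otimes\varphi\,dP$ and
$$
v_n(\varphi;x)=\min_{w\in L^2(P)}\Big\{\Big\|\varphi(x)-\int w\varphi\,dP\Big\|^2+\frac{\|w\|_{L^2(P)}^2}{n}\Big\}
=\big\langle\varphi(x),(I+n\Sigma_\varphi)^{-1}\varphi(x)\big\rangle.\tag{2}
$$
The equality is the ridge regression identity, valid for all real $n>0$. The quantity is the posterior variance at $x$ of a Gaussian process with features $\varphi$, observed in white noise of precision $nP$. Define
$$
V_n(\varphi)=\int v_n(\varphi;x)\,dQ(x),\qquad V_n=\sup_{\varphi\in\mathcal L}V_n(\varphi).
$$

**Theorem 1.** *Under Assumptions 1–3, there is a sequence $\delta_n\to0$ such that, for every $n$ and every distribution $Q$ on $\mathcal X$,*
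$$(1-\delta_n)V_n\le R_n^*\le V_n.$$
*The upper bound is attained by an estimator of the form (1).*

The proof is in Appendix A.

**Why the Bound Is Exact.** A Gaussian process with $\lambda$-Lipschitz features is $\lambda$-Lipschitz only in mean square. A probability vector with many entries can carry many independent copies of that process. The MMD averages their squared increments, and the average concentrates. Most of the proof makes this concentration hold for all pairs of covariates at once, while keeping the probabilities nonnegative.

**Pointwise Risk.** Taking $Q=\delta_x$ gives, uniformly in $x$,
$$
R_n^*\sim\sup_{a>0}\frac{\lambda^2a^2}{1+n\lambda^2\int(a-d_{\mathcal X}(x,u))_+^2\,dP(u)}.
$$
Indeed, $v_n(\varphi;x)$ is the supremum of $f(x)^2/(1+n\int f^2dP)$ over $f=\langle e,\varphi\rangle$ with $\|e\|=1$. Among $\lambda$-Lipschitz functions with $|f(x)|=\lambda a$, the function $\lambda(a-d_{\mathcal X}(x,\cdot))_+$ has the smallest absolute value everywhere. For real responses, formulas of this kind give the best *linear* risk (Donoho and Liu, 1991). Here they give the best risk of all methods.

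### 3.3 The Constant in Normed Spaces

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$ and $\nu_d$ the volume of its unit ball. Define
$$
\kappa_d=\frac{2\nu_d}{(2\pi)^d(d+1)(d+2)},\qquad
\Psi(a)=\min_{h>0}\Big(d\lambda^2h^2+\frac a{h^d}\Big)=(d+2)\lambda^{\frac{2d}{d+2}}\Big(\frac a2\Big)^{\frac2{d+2}}.
$$

Suppose that $d_{\mathcal X}$ comes from a norm $\|\cdot\|_{\mathcal X}$ on $\mathbb R^d$. Choose linear coordinates in which the ellipsoid of least volume containing its unit ball is the Euclidean unit ball.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body. In these coordinates, let $P$ and $Q$ have continuous densities $p>0$ and $q$ on $\mathcal X$. Under Assumptions 1 and 2,*
$$
R_n^*\sim\Psi(\kappa_d/n)\int_{\mathcal X}q(x)\,p(x)^{-2/(d+2)}\,dx.
$$

The proof is in Appendix B.

**Choice of the Distance.** Norms with the same enclosing ellipsoid have the same asymptotic minimax risk. This applies to all the $\ell^a$ distances with $1\le a\le2$, although for $d\ge2$ the class of $\ell^1$-Lipschitz conditional distributions strictly contains the Euclidean one.

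### 3.4 Exact Risks of Hot Decks

A *smoothing kernel* is a bounded, compactly supported, radial function $K$ on $\mathbb R^d$ with integral one. Write $\hat K(\omega)=\int K(u)e^{i\omega\cdot u}du$ and
$$
b(K)=\sup_{\omega\ne0}\frac{|1-\hat K(\omega)|}{|\omega|},\qquad\kappa(K)=b(K)^d\,\|K\|_2^2.
$$
The value of $\kappa$ is unchanged by the rescaling $K_h=h^{-d}K(\cdot/h)$. Let $K^\circ$ be the uniform density on the unit ball, and set
$$
\kappa_d^{\rm HD}=\inf_{K\ge0}\kappa(K),\qquad\kappa_d^{\rm NN}=\kappa(K^\circ).
$$

**Theorem 3.** *Let $P=Q$ be uniform on $[0,1]^d$ with the Euclidean distance. Under Assumptions 1 and 2, as $n\to\infty$,*
$$
R_n^*\sim\Psi(\kappa_d/n),\qquad R_n^{\rm HD}\sim\Psi(\kappa_d^{\rm HD}/n),\qquad R_n^{\rm NN}\sim\Psi(\kappa_d^{\rm NN}/n).
$$
*The constants satisfy the following.*

*(i) $\kappa_1^{\rm HD}=\kappa_1=1/(3\pi)$ and $\kappa_1^{\rm NN}=1/(2\pi)$.*

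*(ii) $\kappa_d^{\rm HD}>\kappa_d$ for every $d\ge2$.*

*(iii) As $d\to\infty$, the limiting risk ratios $(\kappa_d^{\rm HD}/\kappa_d)^{2/(d+2)}$ and $(\kappa_d^{\rm NN}/\kappa_d)^{2/(d+2)}$ are both asymptotic to $c_*d$, where*
$$
c_*=\frac{b_\infty^2}{e^2}\approx0.0276,\qquad b_\infty=\max_{t>0}\frac{1-e^{-t^2/2}}t.
$$

The proof is in Appendix C.

**Consequences for Imputation.** Each risk depends on $n$ through $\kappa/n$, so a ratio of the constants $\kappa$ is a ratio of sample sizes at equal accuracy. With one covariate, donor probabilities proportional to a truncated Fejér kernel save, in the limit, a third of the data, and no method saves more. With many covariates, the best donor probabilities improve the risk of kNNSampler by a factor tending to one. Samworth (2012) found a similar vanishing gain for weighted neighbour classifiers. Signed weights, in contrast, divide the risk by about $c_*d$ and the sample size by $((c_*+o(1))d)^{d/2}$.

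## 4 Numerical Comparison

The table compares kNNSampler with an optimal imputer in the setting of Theorem 3. The entries are rounded evaluations of the formulas above and are not used in the proofs.

| $d$ | 1 | 2 | 3 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| Ratio of risks | 1.31 | 1.29 | 1.23 | 1.15 | 1.35 | 2.15 |
| Ratio of sample sizes | 1.5 | 1.66 | 1.69 | 2.3 | 26 | $4\times10^8$ |

At the listed dimensions up to ten, no method can improve much on kNNSampler in the worst case. The cost of nonnegative weights appears in higher dimensions.

## 5 Conclusion and Discussion

We determined the asymptotic minimax risk in the model introduced for kNNSampler, and the amounts by which kNNSampler and other hot decks exceed it.

The results have four limitations. (i) They concern expected squared error, not the maximum error over all covariates, and $n$ tends to infinity with $d$ fixed. (ii) The optimal weights use $\lambda$ and the covariate distributions; we do not study adaptation. (iii) Theorems 1 and 2 bound every imputer from below, but the larger constants in Theorem 3 are proved for weights that do not use the responses. They do not cover a cross-validated $k$. (iv) The lower bounds use nearly orthogonal features. For a fixed continuous kernel on a compact response space, the upper bounds still hold but need not be sharp.

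## References

Andridge, R. R. and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. *International Statistical Review*, 78.

Armstrong, M. and Jabin, R. (1981). Variogram models must be positive-definite. *Mathematical Geology*, 13.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, 19.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *Annals of Statistics*, 35.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*.

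Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46. arXiv:1602.01355.

Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *NeurIPS*, 24.

Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 35.

Pashmchi, P., Benoit, J. and Kanagawa, M. (2025). kNNSampler: Stochastic imputations for recovering missing value distributions. *Transactions on Machine Learning Research*. arXiv:2509.08366.

Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: Bounds and convergence of the minimax risk. *International Journal of Forecasting*, 39. arXiv:2205.04360.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16.

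Sacks, J. and Strawderman, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 40.

## A Proof of Theorem 1

Rescaling the metric preserves Assumption 3, so we take $\lambda=1$. In this appendix, $C$ denotes constants depending only on $C_{\rm dist}$ and $d$. Constant maps of large norm, and the choice $w=1$ in (2), give
$$1/n\le V_n\le\operatorname{diam}(\mathcal X)^2+1/n.$$
Also, $V_n(c\varphi)\ge c^2V_n(\varphi)$ for $0\le c\le1$.

Lemma 1 is the upper bound. Lemmas 3 and 4 give $R_n^*\ge(1-C\varepsilon)V_n-n^{-2}$ for every small $\varepsilon$, once $n$ exceeds a threshold independent of $Q$. Since $V_n\ge1/n$, the theorem follows. ∎

### A.1 Upper Bound

**Lemma 1.** *Some estimator of the form (1) has risk at most $V_n$.*

*Proof.* Define
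$$
G(w,\varphi)=\int\Big\|\varphi(x)-\int w(x,u)\varphi(u)\,dP(u)\Big\|^2dQ(x)+\frac1n\|w\|^2_{L^2(Q\otimes P)}.\tag{3}
$$
Since $\|\Phi(y)\|=1$, the bias–variance decomposition bounds the integrated mean squared error of (1) by $G(w,\mu)$.

Let $W$ be the weakly compact ball $\{\|w\|^2\le nV_n\}$ in $L^2(Q\otimes P)$. For $\varphi\in\mathcal L$, the minimum of $G(\cdot,\varphi)$ is $V_n(\varphi)\le V_n$, so it is attained in $W$. The function $G(\cdot,\varphi)$ is convex and weakly lower semicontinuous. For $\varphi,\varphi'\in\mathcal L$ and $0\le t\le1$, the map $\sqrt t\,\varphi\oplus\sqrt{1-t}\,\varphi'$ belongs to $\mathcal L$ and
$$G(w,\sqrt t\,\varphi\oplus\sqrt{1-t}\,\varphi')=tG(w,\varphi)+(1-t)G(w,\varphi').$$
Fan's (1953) minimax theorem permits exchanging minimum and supremum for a convex family of lower semicontinuous convex functions on a compact convex set. Hence $\min_W\sup_{\mathcal L}G=\sup_{\mathcal L}\min_WG=V_n$. ∎

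### A.2 Localisation

Assumption 3 implies a packing bound: for $0<\delta\le1$, a subset of $B(x,r)$ with pairwise distances exceeding $\delta r$ has at most $C\delta^{-d}$ points. Indeed, the balls of radius $\delta r/2$ about these points are disjoint subsets of $B(x,2r)$, and each has at least a fraction $\delta^d/C$ of its mass.

Fix $0<\tau\le1$ and define the local scale
$$\rho(x)=\min\{r>0:\ \tau nr^2P(B(x,r))\ge1\}.$$
The minimum exists by right continuity. Inclusion of balls shows that $\rho$ is 1-Lipschitz. By definition,
$$
\rho(x)\ge n^{-1/2},\qquad P(B(x,\rho(x)))\ge\frac1{\tau n\rho(x)^2},\qquad P(B(x,\rho(x)/2))\le\frac4{\tau n\rho(x)^2}.\tag{4}
$$
Assumption 3 bounds $P(B(x,r))$ below by a constant times $r^d$ for small $r$, uniformly in $x$. Therefore $\sup\rho=O(n^{-1/(d+2)})$.

We use a standard partition of unity of Whitney type.

**Lemma 2.** *There are $O(n^{d/2})$ balls $B_i=B(c_i,\rho_i/2)$, where $\rho_i=\rho(c_i)$, and functions $\chi_i$ vanishing outside $B_i$, with the following properties. Every point lies in at most $C$ of the balls, and $\chi=(\chi_i)_i$ satisfies*
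$$|\chi(x)|=1,\qquad|\chi(x)-\chi(x')|\le C\,d_{\mathcal X}(x,x')/\rho(x).$$
*If Hilbert-valued maps $f_i$ satisfy $\|f_i\|\le a\rho_i$ on $B_i$, then for all $w\in L^2(P)$,*
$$
\sum_i\Big\|\int w\chi_if_i\,dP\Big\|^2\le\frac{4a^2}{\tau n}\|w\|^2.\tag{5}
$$
*Moreover,*
$$\tau\int\rho^2\,dQ\le CV_n.\tag{6}$$

*Proof.* Choose a maximal family with $d_{\mathcal X}(c_i,c_j)>(\rho_i+\rho_j)/10$ for $i\ne j$. By (4) and packing, it has $O(n^{d/2})$ members. Put
$$\theta_i(x)=(1-2d_{\mathcal X}(x,c_i)/\rho_i)_+.$$
By maximality, every $x$ has an index $i$ with $d_{\mathcal X}(x,c_i)\le(\rho(x)+\rho_i)/10$. Since $\rho$ is 1-Lipschitz, this gives $d_{\mathcal X}(x,c_i)\le2\rho_i/9$. Thus $|\theta(x)|\ge1/2$, and we set $\chi=\theta/|\theta|$.

On $B_i$ we have $\rho_i/2\le\rho\le3\rho_i/2$. The centres of the balls containing $x$ therefore lie in $B(x,\rho(x))$ and are more than $2\rho(x)/15$ apart. There are at most $C$ of them.

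If $d_{\mathcal X}(x,x')\le\rho(x)/2$, at most $C$ functions $\theta_i$ are nonzero at $x$ or $x'$, and each is $6/\rho(x)$-Lipschitz. Together with $|\theta|\ge1/2$, this gives the bound on $\chi$. For more distant points, use $|\chi(x)-\chi(x')|\le2$.

By Cauchy–Schwarz, the $i$-th term in (5) is at most $a^2\rho_i^2P(B_i)\int w^2\chi_i^2dP$. Apply (4) and sum over $i$.

Finally, $\varphi_0=c\rho\chi$ is 1-Lipschitz for some $c=1/C$. Inequality (5) with $a=3c/2$ gives $\|n\Sigma_{\varphi_0}\|_{\rm op}\le9c^2/\tau$. Hence $v_n(\varphi_0;x)\ge c^2\rho(x)^2/(1+9c^2/\tau)$, which proves (6). ∎

The next lemma shows that the supremum defining $V_n$ is nearly attained by a small, sparse map.

**Lemma 3.** *For each small $\varepsilon>0$ there is an $s$ with the following property. For all large $n$ and all $Q$, there is a 1-Lipschitz map $\xi:\mathcal X\to\mathbb R^N$ with $V_n(\xi)\ge(1-C\varepsilon)V_n$ and*
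$$
N\le sn^{d/2},\qquad\sup_x|\xi(x)|\le sn^{-1/(d+2)},\qquad\sup_x\#\{j:\xi_j(x)\ne0\}\le s.\tag{7}
$$

*Proof.* Take $\varphi\in\mathcal L$ with $V_n(\varphi)\ge(1-\varepsilon)V_n$. Apply Lemma 2 with $\tau=\varepsilon^{d+3}/C_{\rm dist}$.

*Step 1: reducing the amplitude.* Set $\psi=(I+\varepsilon n\Sigma_\varphi)^{-1/2}\varphi$. This map is 1-Lipschitz, because the operator is a contraction. Since $\Sigma_\psi=(I+\varepsilon n\Sigma_\varphi)^{-1}\Sigma_\varphi$, formula (2) gives
$$v_n(\psi;x)=v_{(1+\varepsilon)n}(\varphi;x)\ge v_n(\varphi;x)/(1+\varepsilon).$$
Also $\|\psi(x)\|^2=v_{\varepsilon n}(\varphi;x)$. Use $w=1_B/P(B)$ in (2), with $B=B(x,\varepsilon\rho(x))$. Assumption 3 and (4) yield
$$
\|\psi(x)\|^2\le\varepsilon^2\rho(x)^2+\frac1{\varepsilon nP(B)}\le2\varepsilon^2\rho(x)^2.\tag{8}
$$

*Step 2: separating distant regions.* Let $\zeta=\bigoplus_i\chi_i\psi$. By Lemma 2 and (8),
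$$
\|\zeta(x)-\zeta(x')\|\le\|\psi(x)-\psi(x')\|+|\chi(x)-\chi(x')|\,\|\psi(x)\|\le(1+C\varepsilon)\,d_{\mathcal X}(x,x').
$$
For fixed $x$, the contraction $(z_i)_i\mapsto\sum_i\chi_i(x)z_i$ sends $\zeta(u)$ to $\langle\chi(x),\chi(u)\rangle\psi(u)$. In particular, it sends $\zeta(x)$ to $\psi(x)$. Multiplying $w$ by $\langle\chi(x),\chi(\cdot)\rangle$ does not increase its norm. The variational formula in (2) therefore gives $v_n(\zeta;x)\ge v_n(\psi;x)$.

*Step 3: reducing the dimension.* Put $\eta=\varepsilon\sqrt\tau$. Each $B_i$ has an $\eta\rho_i$-net of at most $C\eta^{-d}$ points. Let $\Pi_i$ be the orthogonal projection onto the span of the values of $\psi$ on this net. Then $\|\psi-\Pi_i\psi\|\le\eta\rho_i$ on $B_i$. Define
$$\xi=\bigoplus_i\chi_i\Pi_i\psi.$$
This is an orthogonal projection of $\zeta$, so it is $(1+C\varepsilon)$-Lipschitz. In orthonormal bases of the ranges of the $\Pi_i$, it satisfies (7) by Lemma 2 and (8), with $s$ independent of $n$, $\varphi$ and $Q$.

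We have $\|\zeta(x)-\xi(x)\|\le2\eta\rho(x)$, and (5) gives $\|\int w(\zeta-\xi)dP\|\le2\varepsilon\|w\|/\sqrt n$. Insert the minimiser for $\xi$ into the problem (2) for $\zeta$. The triangle inequality gives
$$v_n(\zeta;x)^{1/2}\le(1+2\varepsilon)\,v_n(\xi;x)^{1/2}+2\varepsilon\sqrt\tau\,\rho(x).$$
Taking $L^2(Q)$ norms and using (6), we obtain
$$V_n(\zeta)^{1/2}\le(1+2\varepsilon)V_n(\xi)^{1/2}+C\varepsilon V_n^{1/2}.$$
Steps 1 and 2 now imply $V_n(\xi)\ge(1-C\varepsilon)V_n$. Dividing $\xi$ by $1+C\varepsilon$ completes the proof. ∎

### A.3 Bayes Risk Bound

**Lemma 4.** *Fix $s$ and a small $\varepsilon>0$. For all large $n$, every $Q$ and every 1-Lipschitz map $\xi$ satisfying (7),*
$$R_n^*\ge(1-C\varepsilon)V_n(\xi)-n^{-2}.$$

*Proof.* We may replace $\xi$ by $\xi/(1+\varepsilon)$, and so assume that it is $(1+\varepsilon)^{-1}$-Lipschitz.

*The prior.* Let $D=\lceil\ln^2n\rceil$ and $M=D+1$. Assumption 2 with $\delta=\varepsilon/M$ provides responses $y^{(1)},\dots,y^{(M)}$ such that
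$$
(1-\varepsilon)|z|^2\le\Big\|\sum_mz_m\Phi(y^{(m)})\Big\|^2\le(1+\varepsilon)|z|^2\qquad(z\in\mathbb R^M).\tag{9}
$$
Let $U\in\mathbb R^{M\times D}$ have orthonormal columns orthogonal to $\mathbf 1$.

Fix a smooth, symmetric, compactly supported density with variance one and Fisher information at most $1+\varepsilon$. To obtain one, multiply the Gaussian density by the square of a wide smooth cutoff, normalise and rescale. Let $\Theta\in\mathbb R^{D\times N}$ have independent entries with this density. Given $x$, assign to the $M$ responses the probabilities
$$\pi(x)=M^{-1}\mathbf 1+M^{-1/2}U\Theta\xi(x).$$
They sum to one. By (7), $|\Theta\xi(x)|=O(\sqrt D\,n^{-1/(d+2)})$, uniformly in $x$ and in the support of the prior. For large $n$, all the probabilities are therefore at least $1/((1+\varepsilon)M)$.

*The Lipschitz condition.* Let $E$ be the event that all entries of $\Theta^\top\Theta/D-I$ have absolute value at most $\varepsilon/(2s)$. By Hoeffding's inequality, for some $c=c(\varepsilon,s)>0$ and large $n$,
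$$\Pr(E^c)\le2N^2e^{-cD}\le n^{-2}/4.$$
On $E$, every $z$ with at most $2s$ nonzero coordinates satisfies $|\Theta z|^2\le(1+\varepsilon)D|z|^2$. Apply this to $z=\xi(x)-\xi(x')$ and use (9):
$$\|\mu(x)-\mu(x')\|^2\le(1+\varepsilon)^2|\xi(x)-\xi(x')|^2\le d_{\mathcal X}(x,x')^2.$$
Thus Assumption 1 holds on $E$. The loss never exceeds 4, so the risk of any imputer is at least its Bayes risk minus $n^{-2}$.

*The Bayes risk.* Fix $x$. Project $\hat\mu(x)$ onto the affine space of embeddings of the vectors $M^{-1}\mathbf 1+M^{-1/2}Uz$, $z\in\mathbb R^D$, and let $\hat z$ be the resulting coordinate. By (9),
$$
\|\hat\mu(x)-\mu(x)\|^2\ge\frac{1-\varepsilon}M\sum_{a=1}^D\big(\hat z_a-\langle\Theta_a,\xi(x)\rangle\big)^2,\tag{10}
$$
where $\Theta_a$ is the $a$-th row.

We apply the van Trees argument (Gill and Levit, 1995). Let $S$ be the derivative of the log joint density of $\Theta$ and the data, taken with respect to $\Theta_a$ in a direction $t\in\mathbb R^N$. Integration by parts gives
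$$\mathbb E\big[(\hat z_a-\langle\Theta_a,\xi(x)\rangle)S\big]=\langle t,\xi(x)\rangle.$$
The prior score and the $n$ observation scores are orthogonal, so
$$
\mathbb ES^2\le(1+\varepsilon)|t|^2+n\,\mathbb E\sum_m\frac{U_{ma}^2\langle t,\xi(x_1)\rangle^2}{M\pi_m(x_1)}\le(1+\varepsilon)\langle t,(I+n\Sigma_\xi)t\rangle.
$$
Choose $t=(I+n\Sigma_\xi)^{-1}\xi(x)$. By Cauchy–Schwarz, each square in (10) has expectation at least $v_n(\xi;x)/(1+\varepsilon)$. Sum over $a$, integrate against $Q$, and use $D/M\to1$. ∎

## B Proof of Theorem 2

Convexity of $\mathcal X$ and the bounds on $p$ imply Assumption 3. By Theorem 1, it suffices to evaluate $V_n$.

Fix $\varepsilon>0$. Take finitely many disjoint closed cubes $A$ in the interior of $\mathcal X$, of diameter at most $\varepsilon$, that cover all but volume $\varepsilon$. Write $p_A^\pm$ and $q_A^\pm$ for the maxima and minima of the densities on $A$. Sections B.1 and B.2 show that, for large $n$,
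$$
(1-O(\varepsilon))\sum_A|A|\,q_A^-\,\Psi\Big(\frac{\kappa_d}{np_A^+}\Big)\le V_n\le\sum_A|A|\,q_A^+\,\Psi\Big(\frac{\kappa_d}{np_A^-}\Big)+O(\varepsilon)\,n^{-2/(d+2)}.\tag{11}
$$
Multiply by $n^{2/(d+2)}$, and let $n\to\infty$ and then $\varepsilon\to0$. Both sides are Riemann sums for the stated limit. ∎

### B.1 Upper Bound

Let $F(\omega)=(1-|\omega|)_+$, which is Pinsker's filter. Polar coordinates give
$$
\int F^2\frac{d\omega}{(2\pi)^d}=\kappa_d,\qquad\int|\omega|F\frac{d\omega}{(2\pi)^d}=\frac d2\kappa_d,\qquad\int F\frac{d\omega}{(2\pi)^d}=\frac{d+2}2\kappa_d.\tag{12}
$$

**Lemma 5.** *The infimum of $\kappa(K)$ over all smoothing kernels is $\kappa_d$.*

*Proof.* Rescale so that $b(K)=1$. Then $\hat K\ge F$ on the unit ball, and Plancherel's identity gives $\kappa(K)\ge\kappa_d$.

Conversely, take a radial probability density $g$ whose inverse Fourier transform has compact support. For example, normalise $|\hat\theta|^2$ for a smooth, radial, compactly supported $\theta$. The functions $F*g_t$ are 1-Lipschitz and converge to $F$ uniformly and in $L^2$ as $t\to0$. The formula $\hat K=(F*g_t)/(F*g_t)(0)$ defines smoothing kernels with $b(K)\le1+o(1)$ and $\|K\|_2^2\to\kappa_d$. ∎

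**Lemma 6.** *For a smoothing kernel $K$ and a closed cube $A$ in the interior of $\mathcal X$, as $h\to0$,*
$$\sup_{\varphi\in\mathcal L}\int_A\|K_h*\varphi-\varphi\|^2dx\le(|A|+o(1))\,d\lambda^2b(K)^2h^2.$$

*Proof.* In our coordinates, John's (1948) theorem provides vectors $u_l$ with $|u_l|=\|u_l\|_{\mathcal X}=1$ and weights $c_l>0$ such that $\sum_lc_lu_lu_l^\top=I$. Taking traces gives $\sum_lc_l=d$. The coordinates $\varphi_j$ are differentiable almost everywhere, and the Lipschitz condition gives
$$
\sum_j|\nabla\varphi_j|^2=\sum_lc_l\sum_j(u_l\cdot\nabla\varphi_j)^2\le d\lambda^2.\tag{13}
$$
For almost every $x\in A$,
$$(K_h*\varphi_j-\varphi_j)(x)=-\int_0^1\!\!\int K_h(u)\,u\cdot\nabla\varphi_j(x-tu)\,du\,dt.$$
The right side convolves $\nabla\varphi_j$ with a vector-valued measure supported within distance $O(h)$ of the origin. Since $K$ is radial, the Fourier multiplier of this measure is parallel to $\omega$. Its length is therefore $|1-\hat K(h\omega)|/|\omega|\le b(K)h$. Set $\nabla\varphi_j$ to zero outside an $O(h)$-neighbourhood of $A$, which does not change the convolution on $A$. Apply Plancherel's identity, sum over $j$, and use (13). ∎

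By definition, $V_n\le\sup_{\mathcal L}G(w,\cdot)$ for every $w$, with $G$ as in (3). For $x\in A$, use $w(x,u)=K_h(x-u)/p(u)$. By Lemma 6, the contribution of $A$ is at most
$$(1+o(1))\,|A|\,q_A^+\Big(d\lambda^2b(K)^2h^2+\frac{\|K\|_2^2}{np_A^-h^d}\Big).$$
The minimum of the bracket over $h$ is $\Psi(\kappa(K)/(np_A^-))$. Lemma 5 makes $\kappa(K)$ arbitrarily close to $\kappa_d$.

For $x$ outside the cubes, use $w(x,\cdot)=1_B/P(B)$ with $B=B(x,n^{-1/(d+2)})$. These points contribute $O(\varepsilon)n^{-2/(d+2)}$. This proves the upper bound in (11).

### B.2 Lower Bound

For each cube $A$, define $h$ by $h^{d+2}=\kappa_d/(2\lambda^2np_A^+)$, and set
$$
S(\omega)=\frac1{np_A^+}\Big(\frac1{h|\omega|}-1\Big)1\{\varepsilon\le h|\omega|\le1\},\qquad
\varphi_A(x)(\omega)=(2\pi)^{-d/2}S(\omega)^{1/2}e^{i\omega\cdot x}.
$$
We regard $\varphi_A(x)$ as an element of the real Hilbert space $L^2(\mathbb R^d;\mathbb C)$. Radial symmetry and (12) give
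$$
\|\varphi_A(x+u)-\varphi_A(x)\|^2\le\frac{|u|^2}d\int|\omega|^2S(\omega)\frac{d\omega}{(2\pi)^d}\le\lambda^2|u|^2\le\lambda^2\|u\|_{\mathcal X}^2.
$$
For fixed $\varepsilon$, we also have $\sup\|\varphi_A\|=O(h)$.

Choose fixed smooth functions $0\le\chi_A\le1$, supported in $A$ and equal to one on a fraction $1-\varepsilon$ of $A$. The cubes are a positive distance apart and $\sup\|\varphi_A\|\to0$. Hence $\varphi=\bigoplus_A\chi_A\varphi_A$ is $(\lambda+o(1))$-Lipschitz.

Suppose that $\chi_A(x)=1$. For $w\in L^2(P)$, put $g=w\chi_Ap$, so that $\|g\|_2^2\le p_A^+\|w\|^2_{L^2(P)}$. Keep only the component $A$ in (2). By Plancherel's identity, the objective is at least
$$
\int\Big(S(\omega)\,|e^{i\omega\cdot x}-\hat g(\omega)|^2+\frac{|\hat g(\omega)|^2}{np_A^+}\Big)\frac{d\omega}{(2\pi)^d}\ \ge\ \int\frac{S(\omega)}{1+np_A^+S(\omega)}\frac{d\omega}{(2\pi)^d}.
$$
The inequality minimises over $\hat g(\omega)$ at each frequency. The last integrand equals $F(h\omega)/(np_A^+)$ when $h|\omega|\ge\varepsilon$. By (12), the integral is
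$$(1-O(\varepsilon))\,(d+2)\lambda^2h^2=(1-O(\varepsilon))\,\Psi\big(\kappa_d/(np_A^+)\big).$$
Integrating against $Q$ and rescaling $\varphi$ by $1-o(1)$ proves the lower bound in (11).

## C Proof of Theorem 3

The formula for $R_n^*$ is a case of Theorem 2. Sections C.1 and C.2 give matching bounds for the other two risks, and Section C.3 proves (i)–(iii). Write $h_n=n^{-1/(d+2)}$.

### C.1 Lower Bounds

Consider any covariate-based hot deck. Draw $x$ uniformly, and draw a donor $J$ with probabilities $\alpha_i(x)$. Let $K$ be the density of $x_J-x$, averaged over all orthogonal transformations. It may depend on $n$.

Given $x$, the density of $x_J$ is $u\mapsto\sum_i\mathbb E[\alpha_i(x)\mid x_i=u]$, which is at most $n$. Thus $K$ is a nonnegative smoothing kernel. The Cauchy–Schwarz and Jensen inequalities give
$$
\|K\|_2^2\le n\,\mathbb E\sum_i\alpha_i(x)^2.\tag{14}
$$

**Lemma 7.** *For each small $\varepsilon>0$ there is a $T$, independent of $n$ and of the hot deck, such that its risk is at least*
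$$(1-2\varepsilon)\Big(d\lambda^2\beta^2+\mathbb E\sum_i\alpha_i(x)^2\Big),\qquad\text{where }\ \beta=\sup_{|\omega|\ge T}\frac{1-\hat K(\omega)}{|\omega|}.$$

*Proof.* Take $M\ge\max(2d+1,4/\varepsilon)$ responses satisfying (9). Let $U\in\mathbb R^{M\times2d}$ have orthonormal columns orthogonal to $\mathbf 1$, and put $T=M\lambda\sqrt d$. For $t\ge T$ and an orthonormal basis $o_1,\dots,o_d$, define
$$
g(x)=\frac\lambda{t\sqrt{1+\varepsilon}}\big(\cos(t\,o_j\cdot x),\ \sin(t\,o_j\cdot x)\big)_{j=1}^d,\qquad\pi(x)=M^{-1}\mathbf 1+Ug(x).
$$
Since $|g|\le1/M$, the vector $\pi(x)$ is a probability vector. The map $g$ is $\lambda/\sqrt{1+\varepsilon}$-Lipschitz, so Assumption 1 holds by (9). Also $\|\mu(x)\|^2\le4/M\le\varepsilon$, so $\Phi(y)$ has conditional variance at least $1-\varepsilon$.

Given the covariates, the bias–variance decomposition bounds the mean squared error at $x$ below by
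$$
(1-2\varepsilon)\Big(\frac{\lambda^2}{t^2}\sum_{j=1}^d\Big|1-\sum_l\alpha_l(x)e^{it\,o_j\cdot(x_l-x)}\Big|^2+\sum_l\alpha_l(x)^2\Big).
$$
Average over $x$, the covariates and a uniformly random basis. By Jensen's inequality, each of the $d$ squared moduli has mean at least $(1-\hat K(\omega))^2$, where $|\omega|=t$. Take the supremum over $t\ge T$. ∎

**General Hot Decks.** We may restrict attention to a subsequence on which the risk is $O(h_n^2)$. Then $\beta=O(h_n)$. Put $a=h_n^{3/4}$ and $m=\int_{|u|>a}K$. For a standard Gaussian vector $Z$,
$$
(1-e^{-1/2})\,m\le\mathbb E[1-\hat K(Z/a)]\le\beta\,\mathbb E|Z|/a+2\Pr(|Z|<Ta)\longrightarrow0.
$$
Let $K'=K1_{\{|u|\le a\}}/(1-m)$. Since $1-\cos\ge0$,
$$
0\le1-\hat K'\le\frac{1-\hat K}{1-m},\qquad\|K'\|_2\le\frac{\|K\|_2}{1-m}.\tag{15}
$$
For $|\omega|<T$, we also have $(1-\hat K'(\omega))/|\omega|\le Ta^2/2=o(h_n)$. Thus $b(K')\le\beta+o(h_n)$. By Lemma 7 and (14), the risk is at least
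$$
(1-2\varepsilon)\big(d\lambda^2b(K')^2+\|K'\|_2^2/n\big)-o(h_n^2)\ \ge\ (1-2\varepsilon)\Psi(\kappa_d^{\rm HD}/n)-o(h_n^2).
$$
The last inequality takes $h=b(K')$ in the definition of $\Psi$. Now let $\varepsilon\to0$.

**kNNSampler.** Here $\sum_i\alpha_i^2=1/k$, so a risk of order $h_n^2$ forces $k\to\infty$. Put $r=(k/(n\nu_d))^{1/d}$. Counting the covariates within distance $a$ of $x$ gives $1-m\le(a/r)^d$. Hence $r\to0$.

For an interior point $x$ and fixed $t>0$, the number of covariates within distance $tr$ is eventually binomial with mean $t^dk$. Therefore $\Pr(|x_J-x|\le tr)\to\min(1,t^d)$. It follows that $\hat K(\omega/r)\to\hat K^\circ(\omega)$ for every $\omega$, and so $\beta\ge(b(K^\circ)-o(1))r$. By Lemma 7, the risk is at least
$$
(1-2\varepsilon-o(1))\Big(d\lambda^2b(K^\circ)^2r^2+\frac1{n\nu_dr^d}\Big)\ge(1-2\varepsilon-o(1))\,\Psi(\kappa_d^{\rm NN}/n).
$$

### C.2 Upper Bounds

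Fix a closed cube $A\subset(0,1)^d$ of volume $1-\varepsilon$.

**kNNSampler.** Let $r\asymp h_n$ minimise the last bracket above, and take $k=\lceil n\nu_dr^d\rceil$. Let $r_x$ be the distance from $x$ to its $(k+1)$-th neighbour. The mass $P(B(x,r_x))$ has the $\mathrm{Beta}(k+1,n-k)$ distribution and is at least a constant times $r_x^d$. The mean squared error is therefore at most $\lambda^2\mathbb Er_x^2+1/k=O(h_n^2)$, uniformly in $x$. The complement of $A$ contributes $O(\varepsilon h_n^2)$.

Uniformly for $x\in A$, the same distribution gives $\mathbb E(r_x-r)^2=o(r^2)$, and $B(x,r_x)$ lies inside the unit cube except with exponentially small probability. Given such an $r_x$, the $k$ neighbours, in random order, are independent and uniform in this ball. The conditional variance of $\hat\mu(x)$ is at most $1/k$. Its conditional mean is within $\lambda|r_x-r|$ of $(K_r^\circ*\mu)(x)$. By Lemma 6, the contribution of $A$ is at most $(1+o(1))\Psi(\kappa_d^{\rm NN}/n)$. Let $\varepsilon\to0$.

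**General Hot Decks.** Fix a smoothing kernel $K\ge0$ and a bandwidth $h\asymp h_n$. For $x\in A$, take $\alpha_i(x)$ proportional to $K_h(x-x_i)$. Use the preceding kNNSampler outside $A$ and whenever all these values vanish. With $\hat p(x)=n^{-1}\sum_iK_h(x-x_i)$, we have for $x\in A$
$$
\hat p(x)\big(\hat\mu(x)-\mu(x)\big)=\frac1n\sum_iK_h(x-x_i)\big(\Phi(y_i)-\mu(x)\big).
$$
Since $\mathbb E[\|\Phi(y_i)-\mu(x)\|^2\mid x_i]\le1+\lambda^2|x_i-x|^2$, the right side has second moment at most
$$\|(K_h*\mu-\mu)(x)\|^2+(1+O(h^2))\frac{\|K\|_2^2}{nh^d}.$$
Bernstein's inequality gives $\Pr(\hat p(x)<1-\varepsilon)\le e^{-cnh^d}=o(h_n^2)$, and the loss is at most 4. Apply Lemma 6 and optimise $h$. The risk is at most $(1+O(\varepsilon)+o(1))\Psi(\kappa(K)/n)$. Let $\varepsilon\to0$ and take the infimum over $K$.

### C.3 Comparison of the Constants

**Proof of (i).** The definition gives $\kappa_1=1/(3\pi)$. The Fejér density $(1-\cos u)/(\pi u^2)$ has Fourier transform $F$. Truncating it and using (15) gives $\kappa_1^{\rm HD}\le\kappa_1$. Lemma 5 gives the reverse inequality.

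Next, $b(K^\circ)=\sup_{t>0}(t-\sin t)/t^2$. The derivative of this ratio is
$$4t^{-3}\cos(t/2)\big(\sin(t/2)-(t/2)\cos(t/2)\big).$$
The last factor is positive on $(0,2\pi)$, so the maximum on that interval is $1/\pi$, attained at $t=\pi$. For $t\ge2\pi$, the ratio is at most $(t+1)/t^2<1/\pi$. Since $\|K^\circ\|_2^2=1/2$, we obtain $\kappa_1^{\rm NN}=1/(2\pi)$.

**Proof of (ii).** Suppose that nonnegative smoothing kernels $K^{(j)}$ satisfy $b(K^{(j)})=1$ and $\|K^{(j)}\|_2^2\to\kappa_d$. Since $\hat K^{(j)}\ge F$ on the support of $F$,
$$\int(\hat K^{(j)}-F)^2\le\int(\hat K^{(j)})^2-\int F^2\longrightarrow0.$$
Each $\hat K^{(j)}$ is positive definite. Passing to the limit gives $\iint F(\omega-\omega')g(\omega)g(\omega')\,d\omega\,d\omega'\ge0$ for all continuous, compactly supported $g$. As $F$ is continuous, it is positive definite.

This is false for $d\ge2$, by a classical example from geostatistics (see Armstrong and Jabin, 1981). Place checkerboard signs on a planar $8\times8$ grid of spacing $1/\sqrt2$. Among distinct grid points, $F$ is nonzero only for adjacent pairs. The quadratic form equals $64-224(1-1/\sqrt2)<0$, a contradiction.

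**Proof of (iii).** Rescale a nonnegative smoothing kernel so that $\|K\|_2^2=1/(\nu_dd^{d/2})$. By Cauchy–Schwarz, its mass within radius $(1-\delta)\sqrt d$ is at most $(1-\delta)^{d/2}$.

One coordinate of a uniform point on the sphere of radius $\sqrt d$ has a density that converges pointwise to the standard Gaussian density. By Scheffé's lemma, its characteristic function converges to $e^{-t^2/2}$ uniformly on $\mathbb R$. Writing $K$ as a mixture of uniform distributions on spheres, we obtain, uniformly in $K$ and $\omega$,
$$\hat K(\omega)\le e^{-(1-\delta)^2|\omega|^2/2}+o(1)\qquad(d\to\infty).$$
Thus $b(K)\ge(1-\delta)b_\infty-o(1)$ for every $\delta\in(0,1)$.

The uniform density on the ball of radius $\sqrt d$ has the same normalisation. Its transform, as a function of $t=|\omega|$, converges locally uniformly to $e^{-t^2/2}$ and satisfies $0\le1-\hat K\le\min(t^2/2,2)$. Its value of $b$ therefore converges to $b_\infty$.

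Stirling's formula gives $\nu_d^{2/d}\sim2\pi e/d$. Consequently,
$$
(\kappa_d^{\rm HD})^{2/d}\to\frac{b_\infty^2}{2\pi e},\qquad(\kappa_d^{\rm NN})^{2/d}\to\frac{b_\infty^2}{2\pi e},\qquad\kappa_d^{2/d}\sim\frac e{2\pi d}.
$$
Both ratios, raised to the power $2/d$, are asymptotic to $b_\infty^2d/e^2$. Replacing this power by $2/(d+2)$ changes them by a factor tending to one. ∎
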